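# A Trade-Off Between Accuracy and Training Time for Neural Network Classifiers in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Exhaustive minimization of the empirical error over networks with $k$ nodes in one hidden layer takes $n^{O(k)}$ steps on $n$ training points. We show how to exchange this time for data when the dimension $d\ge2$ is fixed. For $1\le T\le\min(k,n)$, a rule trained in $n^{O(T)}$ arithmetic steps comes within $O\big(\sqrt{k^d\log n/(nT^{d-1})}\big)$ of the best $k$-node network in expected error probability. This holds for every distribution, for threshold or ReLU nodes, and with no bound on the weights. The classifier produced need not be a $k$-node network. Up to logarithmic factors, the quantity $k^d/T^{d-1}$ cannot be improved in three restricted models of computation: rules of degree $T$ in the labels, rules making $2^T$ statistical queries, and sum-of-squares certificates of degree $T$ for the minimal empirical error. These lower bounds use no unproved hypothesis. No lower bound is claimed for arbitrary algorithms.**

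*Index Terms*—**Pattern recognition, neural networks, training algorithms, computational–statistical trade-offs, cuttings.**

## I. Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{-1,1\}$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of it. A classifier $g$ has error probability $L(g)=\Pr\{g(X)\ne Y\}$ and empirical error $\hat L(g)$. The Bayes risk is $L^*$. For a rule $g_n$ built from the training sequence, put $r(g_n)=EL(g_n)$.

A *network with $k$ nodes* is a classifier of the form

$$g(x)=\operatorname{sgn}\Big(c_0+\sum_{i=1}^k c_i\,\sigma(a_i\cdot x+b_i)\Big),$$

with arbitrary real parameters and $\operatorname{sgn}0=1$. All our results hold both for the step function $\sigma=\operatorname{sgn}$ and for the ReLU $\sigma(u)=\max(u,0)$. Let $L_k$ be the infimum of $L(g)$ over these networks. The dimension $d\ge2$ is fixed throughout. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

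Faragó and Lugosi [9] proved that empirical error minimization over threshold networks has estimation error

$$r(g_n)-L_k=O\big(\sqrt{k\log n/n}\big)\tag{1}$$

for every distribution. Their algorithm finds the minimizer in $n^{O(k)}$ steps. They closed by asking for a provable trade-off between the accuracy of training and its time complexity. Consistency alone is easy to obtain quickly. The substantial question is how much of (1) survives when time is limited.

Our answer is expressed by the quantity

$$V(k,T)=\frac{k^d}{T^{d-1}},\qquad 1\le T\le k.$$

In time $n^{O(T)}$ one can attain (1) with $k$ replaced by $V(k,T)$. The choice $T=k$ recovers the accuracy and time of [9], and $T=1$ gives polynomial time. Between these ends, if $n=k^{1+\gamma}$ with $0<\gamma<d-1$, the estimation error tends to zero with training time

$$\exp\big(k^{\,1-\gamma/(d-1)+o(1)}\big).\tag{2}$$

Polynomial-time learning of Boolean combinations of halfspaces in fixed dimension was studied by Ben-David, Bshouty, and Kushilevitz [1] and by Bshouty *et al.* [3]. The case $T=1$ is in their tradition. Lee, Bartlett, and Williamson [16] treated squared loss with bounded output weights, which does not give a comparison with $L_k$.

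The closest lower bounds come from random constraint satisfaction. Daniely, Linial, and Shalev-Shwartz [6] used it to show, under a hardness assumption, that extra data speed up the learning of halfspaces over sparse vectors. In our setting, nodes parallel to the axes encode parity equations in $d$ variables. For random equations of this kind the critical sample size at degree $T$ is about $k(k/T)^{d/2-1}$, by Raghavendra, Rao, and Schramm [20] and Kothari *et al.* [14]. This falls well short of $V(k,T)=k(k/T)^{d-1}$, and in the plane it shows no computational cost at all. We reach $V(k,T)$ by using nodes in many directions. The resulting equations are far from independent, and the main step is a count of their short dependencies.

Section II gives the algorithm, and Section III constructs the hard distributions. Sections IV–VI show that $V(k,T)$ is the right quantity for low-degree rules, statistical queries, and sum-of-squares relaxations. These are standard models for studying such trade-offs, but they do not include every algorithm.

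## II. The Training Algorithm

A small region of space is crossed by few of the hyperplanes of a network, and inside the region the other nodes contribute only an affine function. Exhaustive search is therefore cheap in each region. Suitable regions depend on the unknown network, and we find them by dynamic programming.

Let $\mathcal G_T$ be the class of classifiers

$$x\mapsto\operatorname{sgn}\Big(F_0(x)+\sum_{i=1}^T F_i(x)I_{\{x\in H_i\}}\Big),$$

where the $F_i$ are affine and the $H_i$ are closed halfspaces, possibly empty or all of $\mathbb R^d$. It contains the $T$-node networks of both kinds. If all but $T$ of the indicators of a member of $\mathcal G_k$ are constant on a set, then on that set it agrees with a member of $\mathcal G_T$.

Time is counted in arithmetic operations and comparisons. The first lemma is the splitting argument of [9].

*Lemma 1:* The class $\mathcal G_T$ classifies $n\ge2$ given points in at most $n^{C(T+1)}$ ways. For $T\le n$, a representative of each can be listed in $n^{C(T+1)}$ steps.

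*Proof:* Let $v_1,\dots,v_n\in\mathbb R^p$ have first coordinate 1, and suppose that the signs $s_j=\operatorname{sgn}(w\cdot v_j)$ occur for some $w$. Increasing $w_1$ slightly and rescaling shows that the polyhedron $\{w:s_j\,w\cdot v_j\ge1\text{ for all }j\}$ is nonempty. A minimal face of it is the solution set of at most $p$ equations $w\cdot v_j=\pm1$. Taking one solution of each consistent system of this form therefore produces every sign pattern. There are at most $(2n+1)^p$ such systems.

Apply this with $p=d+1$ to list the subsets cut off by halfspaces. For every $T$-tuple of these subsets, apply it again with $p=(d+1)(T+1)$ to the coefficients of $F_0,\dots,F_T$. □

By a *simplex* we mean an intersection of at most $d+1$ closed halfspaces, possibly unbounded. We use the following theorem of Chazelle [5]; see also [18].

*Hierarchical cuttings:* There is a constant $b=b(d)$ with this property. For $k$ hyperplanes in general position and $1\le T\le k$, there is a rooted tree of at most $m_0=\lceil C(k/T)^d\rceil$ simplices such that:

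- the root is $\mathbb R^d$;
- each internal simplex is the union of its at most $b$ children, which have disjoint interiors;
- the interior of each leaf meets at most $T$ of the hyperplanes.

*Lemma 2:* Let $g\in\mathcal G_k$, let $\mu$ be a probability measure, and let $\epsilon>0$. There is a tree as above, with all boundaries $\mu$-null, and there are classifiers $g_\Delta\in\mathcal G_T$ for its leaves $\Delta$, such that

$$\sum_\Delta\mu\{x\in\Delta:g(x)\ne g_\Delta(x)\}<\epsilon .$$

*Proof:* Absorb constant indicators into $F_0$, and add terms with $F_i=0$ if necessary. Keep the $F_i$ fixed from now on. Enlarge each $H_i$ slightly so that its boundary is $\mu$-null. This changes its indicator on a set of arbitrarily small measure. By dominated convergence, the same is true of any sufficiently small further movement.

Move the hyperplanes into general position and take a hierarchical cutting. Then translate the hyperplanes and the tree together by a small vector. Only countably many parallel hyperplanes can have positive measure, so almost every translation makes all boundaries null. In the interior of a leaf, all but $T$ of the new indicators are constant. □

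**Training Algorithm** (with parameter $1\le T\le n$):

Step 1) List the family $\mathcal A$ of index sets $\{j:X_j\in\Delta\}$, where $\Delta$ is a simplex. Store one such simplex $\Delta_A$ for each $A\in\mathcal A$.

Step 2) For each $A\in\mathcal A$, find $g_A\in\mathcal G_T$ with the fewest errors on $A$. Call this number $e(A,1)$.

Step 3) For $m=2,\dots,n$ and $A\in\mathcal A$, let $e(A,m)$ be the minimum of $e(A,m-1)$ and all sums $\sum_i e(A_i,m_i)$. Here the $A_i\in\mathcal A$ partition $A$ into at most $b$ parts, $m_i\ge1$, and $\sum_i m_i\le m-1$.

Step 4) Put $e_m=e(\{1,\dots,n\},m)/n$. Choose $m$ to minimize $e_m+\epsilon_m$, where $\epsilon_m=C_1\sqrt{mT\log n/n}$ and $C_1=C_1(d)$ is sufficiently large.

Step 5) Trace the recursion back to a partition of $\{1,\dots,n\}$ into at most $m$ members of $\mathcal A$. Set $g_n(x)=1$ if $x\in\Delta_A$ and $g_A(x)=1$ for some part $A$. Otherwise set $g_n(x)=-1$.

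Penalized dynamic programming is familiar for dyadic partitions; see Donoho [7]. Here it is feasible because a simplex has a bounded number of facets, however deep in the tree it lies.

*Theorem 1:* The algorithm takes at most $n^{CT}$ steps. For every distribution, and simultaneously for all $k\ge T$,

$$r(g_n)-L_k\le C\sqrt{\frac{V(k,T)\log n}{n}}.\tag{3}$$

If $T=T_n$ satisfies $T\log n/n\to0$, then $L(g_n)\to L^*$ with probability one for every distribution.

*Proof:* By Lemma 1, the family $\mathcal A$ has at most $n^C$ members, and Steps 1 and 2 take $n^{CT}$ steps. Since $b$ is constant, the remaining steps take polynomial time.

Suppose that $m_0\le n$; otherwise (3) is trivial. Apply Lemma 2 to the empirical measure with $\epsilon=1/n$. The index sets of the children of each simplex partition the index set of that simplex, so this tree is among those considered in Step 3. Hence

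$$e_{m_0}\le\min_{g\in\mathcal G_k}\hat L(g).\tag{4}$$

Let $\mathcal C_m$ consist of all classifiers formed as in Step 5 from at most $m$ arbitrary simplices and members of $\mathcal G_T$. By Lemma 1, it classifies $2n$ points in at most $n^{CmT}$ ways. The Vapnik–Chervonenkis inequality [22] gives, for large $C_1$,

$$\Pr\Big\{\sup_{g\in\mathcal C_m}|L(g)-\hat L(g)|>\epsilon_m\Big\}\le4n^{CmT}\exp(-n\epsilon_m^2/8)\le n^{-3}.$$

Each $X_j$ lies in exactly one of the simplices used in Step 5, so $\hat L(g_n)=e_m$ for the selected $m$. Thus, with probability at least $1-n^{-2}$,

$$L(g_n)\le\min_{m\le n}(e_m+\epsilon_m)\le\min_{g\in\mathcal G_k}\hat L(g)+\epsilon_{m_0}.\tag{5}$$

Since $m_0T\le CV(k,T)$, taking expectations proves (3).

For the last assertion, fix a threshold network $g$ with $k_0$ nodes and use (5) with $k=\max(k_0,T)$. Then $m_0$ stays bounded and $\epsilon_{m_0}\to0$. The Borel–Cantelli lemma and the strong law give $\limsup L(g_n)\le L(g)$ with probability one. Finally, $L_{k_0}\to L^*$ as $k_0\to\infty$ by [9, Lemma 1]. □

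Taking $T=\lceil k^{1-\gamma/(d-1)}\log^2k\rceil$ gives (2).

## III. A Hard Family of Distributions

We write $D$ for the computational parameter in the lower bounds. In this section $D\ge1$ and $t$ are integers satisfying

$$t\text{ is odd},\qquad t\ge8d^3,\qquad k\ge20\,d\,t^{d+1}D.\tag{6}$$

Define

$$\kappa=d-\frac{8d^3}{t},\qquad N=\frac{D\,(k/D)^{\kappa}}{10\,(20\,d\,t^{d+1})^d}.$$

For large fixed $t$, the exponent $\kappa$ is close to $d$. If $t\ge\log k$, then

$$N\ge c\,t^{-d(d+1)}\,V(k,D).\tag{7}$$

Let $K=\lfloor k/(dt^d)\rfloor$ and $\Omega=\{0,\dots,K-1\}^d$. Consider the linear forms

$$\ell_i(u)=u_1+iu_2+\dots+i^{d-1}u_d,\qquad i=1,\dots,t.$$

Any $d$ of their values determine $u$. This is an integer version of the polynomial designs of Nisan and Wigderson [19]. Choose independent fair signs $z_i(v)$, one for each $i$ and each integer $0\le v<dt^{d-1}K$, and put

$$\chi_z(u)=\prod_{i=1}^t z_i(\ell_i(u)),\qquad h_z(u)=(-1)^{(t-1)/2}\operatorname{sgn}\sum_{i=1}^t z_i(\ell_i(u)).$$

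The labels will be noisy copies of $\chi_z$. We first show that a network predicts them better than chance.

*Lemma 3:* On $\Omega$, the function $h_z$ is a network with $k$ nodes. For every $u\in\Omega$,

$$E_z\,h_z(u)\chi_z(u)=\rho_t:=2^{-(t-1)}\binom{t-1}{(t-1)/2}\ge\frac1{\sqrt{2t}}.$$

*Proof:* A function on $M$ consecutive integers is a constant plus a linear combination of $M-1$ steps, or of $M-1$ ReLUs. So $t\cdot dt^{d-1}K\le k$ nodes suffice.

Condition on the first $t-1$ signs at $u$. Unless their sum is zero, the last sign does not affect $h_z(u)$, and the conditional expectation vanishes. If their sum is zero, their product is $(-1)^{(t-1)/2}$, and $h_z(u)\chi_z(u)=1$. □

Next we show that short dependencies among the values of $\chi_z$ are rare. Call a nonempty set $A\subseteq\Omega$ *crowded* if every $u\in A$ has at least $t/4$ indices $i$ for which $\ell_i(u)\in\ell_i(A\setminus\{u\})$. If a nonempty $A$ is not crowded, some sign $z_i(v)$ is used by exactly one of its points, and therefore

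$$E_z\prod_{u\in A}\chi_z(u)=0.\tag{8}$$

*Lemma 4:* For $s\le10D$, the number $M_s$ of crowded sets of size $s$ satisfies

$$M_s\le\Big(\frac{K^d}{9N}\Big)^s.$$

Moreover, $9N\le K^d$.

*Proof:* By (6), $K\ge k/(2dt^d)\ge10tD\ge ts$.

In a sequence of distinct points of $\Omega$, call a point $u$ *determined* if, for at least $d$ indices $i$, the value $\ell_i(u)$ is taken by $\ell_i$ at an earlier point. Given its predecessors, a determined point has at most $(ts)^d$ possible locations.

Let $A$ be crowded, with $|A|=s$, and let $u\in A$. For each index $i$ at which $u$ shares its value, select one partner in $A\setminus\{u\}$ with that value. Two distinct points agree in at most $d-1$ forms. Hence $u$ has $q\ge t/(4(d-1))$ distinct partners.

Order $A$ uniformly at random. The number of partners preceding $u$ is uniform on $\{0,\dots,q\}$, and $u$ is determined if this number is at least $d$. Thus $u$ is undetermined with probability at most $d/(q+1)\le4d^2/t$. Put $\delta=8d^2/t$. By Markov's inequality, at least half of the orderings of $A$ have at most $\delta s$ undetermined points.

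We count these orderings, over all $A$, by first choosing the undetermined positions and then choosing the points in turn. Since $ts\le K$,

$$\tfrac12\,s!\,M_s\le2^s\,K^{d\delta s}\,(ts)^{d(1-\delta)s}.$$

Now $d(1-\delta)=\kappa\ge1$ and $s!\ge(s/e)^s$. Hence

$$M_s^{1/s}\le\frac{4eK^d}{s}\Big(\frac{ts}{K}\Big)^\kappa\le\frac{K^d}{N_0},\qquad\text{where } N_0=\frac{10D}{4e}\Big(\frac{K}{10tD}\Big)^\kappa .$$

The bound $K\ge k/(2dt^d)$ gives $N_0\ge9N$. Also $N_0\le K^\kappa\le K^d$. □

*Lemma 5:* There is a set $S\subseteq\Omega$ with $|S|\ge N$ such that:

a) any $10D$ or fewer values of $\chi_z$ on $S$ are independent fair signs;

b) for every $A\subseteq S$ with $|A|\le10D$, at least $t|A|/2$ of the variables $z_i(v)$ are used by exactly one point of $A$.

*Proof:* If $N\le1$, take a single point. Otherwise keep each point of $\Omega$ independently with probability $3N/K^d$. The expected number of surviving crowded sets of size at most $10D$ is at most $\sum_{s\ge1}3^{-s}=1/2$. Delete a point from each of them. For some outcome at least $3N-1/2\ge N$ points remain, and they contain no crowded set of size at most $10D$.

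Part a) follows from (8). For b), remove the points of $A$ one at a time, always choosing one that shares fewer than $t/4$ variables with the remaining points. This shows that $A$ uses at least $3t|A|/4$ distinct variables. There are $t|A|$ uses in all, so at least $2\cdot3t|A|/4-t|A|=t|A|/2$ variables are used once. □

## IV. Rules of Low Degree

A *statistic of degree $D$* is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$, whose coefficients are arbitrary measurable functions of $X,X_1,\dots,X_n$. A possibly randomized rule *has degree $D$* if the average of $g_n(X)$ over its internal randomness is such a statistic.

A rule has degree $D$ if it inspects all the observations and then reads at most $D$ labels, chosen adaptively. Kernel regression scores are statistics of degree one. Degree $D$ is commonly used as a proxy for running time exponential in $D$, up to logarithmic factors in the exponent [15].

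*Theorem 2:* Assume (6), and let $n\le N$ and $0<\beta\le1$. Draw $z$ at random. Given $z$, let $X$ be uniform on $\Omega$, with $E(Y\mid X)=\beta\chi_z(X)$. Then

$$E_zL_k\le\frac12-\frac{\beta}{\sqrt{8t}}.$$

However, outside an event of probability at most $n/N$ that depends only on $X,X_1,\dots,X_n$, every statistic $\Phi$ of degree $D$ satisfies

$$E(Y\Phi\mid X,X_1,\dots,X_n)=0.$$

In particular, every rule of degree $D$ has $E_z\,r(g_n)\ge\frac12-\frac n{2N}$.

*Proof:* The first claim follows from Lemma 3.

The exceptional event is that $X$ equals some $X_j$, or that $X$ belongs to a crowded set of size at most $D+1$ whose other points are training observations. By Lemma 4, its probability is at most

$$\frac n{K^d}+\sum_{s=2}^{D+1}M_s\,\frac s{K^d}\Big(\frac n{K^d}\Big)^{s-1}\le\frac n{9N}+\frac1{9N}\sum_{s\ge2}s\,9^{-(s-1)}\le\frac nN.$$

Fix observations outside this event and an index set $J$ with $|J|\le D$. Let $A$ be the set of points occurring an odd number of times among $X$ and the $X_j$, $j\in J$. Then $X\in A$, so $A$ is nonempty and not crowded. The conditional expectation of $Y\prod_{j\in J}Y_j$ equals $\beta^{|J|+1}E_z\prod_{u\in A}\chi_z(u)$, which is zero by (8). Linearity gives the second claim. The last follows from $r(g_n)=(1-E\,Yg_n(X))/2$. □

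Thus, for each $\eta>0$ and all sufficiently large $k/D$, rules of degree $D$ have worst-case estimation error bounded away from zero when $n\le c_\eta V(k,D)(D/k)^\eta$. The next theorem shows that this threshold is attained within the same model.

*Theorem 3:* Let $4\le D\le\min(k,n)$. There is a randomized rule that reads at most $D$ labels for each decision and satisfies, for every distribution,

$$r(g_n)-L_k\le C\sqrt{\Big[\Big(\frac{V(k,D)}{n}\Big)^{1/d}+\frac1D\Big]\log D}.$$

The bound tends to zero if $D\to\infty$ and $n/(V(k,D)\log^dD)\to\infty$.

*Proof:* By Matoušek's partition theorem [17], any $n+1$ points can be divided into blocks of sizes between $\lfloor D/2\rfloor$ and $D$ so that every halfspace splits at most $C(n/D)^{1-1/d}$ blocks. Repeated or degenerate points cause no difficulty, because a small perturbation preserves all existing splittings by halfspaces.

Shuffle $X,X_1,\dots,X_n$ at random and compute such a partition from the shuffled list. Given the shuffled list of labeled pairs, the position of $(X,Y)$ is uniform.

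For each block $B$, define a prior $\pi_B$ on $\{-1,1\}^B$ as follows. Choose $j\ge0$ with probability $2^{-j-1}$, and then choose uniformly among the patterns of $\mathcal G_j$ on $B$. By Lemma 1, a pattern $h$ of $\mathcal G_j$ has $\log(1/\pi_B(h))\le C(j+1)\log D$.

The rule reads the labels that precede $X$ in its block. It draws $h$ with probability proportional to $\pi_B(h)e^{-\lambda\nu(h)}$, where $\nu(h)$ counts the errors of $h$ on those labels. It predicts the value of $h$ at the position of $X$. The exponential weights bound [4, Ch. 2] states that, for any labels and any $h$, the error probabilities at the positions of $B$ sum to at most

$$(\text{errors of $h$ on $B$})+\lambda^{-1}\log(1/\pi_B(h))+\lambda|B|/8.$$

Fix a $k$-node network $g$. Its pattern on $B$ is a pattern of $\mathcal G_{k_B}$, where $k_B$ counts its halfspaces that split $B$. Also $\sum_Bk_B\le Ck(n/D)^{1-1/d}$. Sum over the blocks, divide by $n+1$, and take expectations:

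$$r(g_n)\le L(g)+\frac{C\log D}{\lambda}\Big(\frac{k}{n^{1/d}D^{1-1/d}}+\frac1D\Big)+\frac\lambda8.$$

Optimizing $\lambda$ completes the proof. □

## V. Statistical Queries and the Rate of Convergence

We now match the whole rate (3), including its dependence on $n$.

A *query rule with parameters $(n,D)$* knows the distribution $\mu$ of $X$. It adaptively chooses at most $2^D$ functions $\phi:\mathbb R^d\times\{-1,1\}\to[0,1]$. For each it receives an arbitrary number within

$$\sqrt{D\operatorname{Var}\phi(X,Y)/n}+D/n$$

of $E\phi(X,Y)$. By Bernstein's inequality, this is the order of accuracy to which $n$ examples estimate $2^D$ fixed expectations. Other computation is free, and $r(g_n)$ refers to the worst admissible answers. The model is a variant of those of Kearns [13] and Feldman *et al.* [10]. It includes gradient methods whose gradients are known only to this accuracy.

At constant accuracy, the query lower bound below can essentially be obtained from the planted parity problems of Feldman, Perkins, and Vempala [11]. Those problems do not give the degree lower bound. Lemma 5 gives both.

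*Theorem 4:* Let $1\le D\le k$.

a) For every rule of degree $D$, and for every query rule with parameters $(n,D)$, there is a distribution such that

$$r(g_n)-L_k\ge\frac{c}{\log^C(2k)}\min\Big\{1,\sqrt{\frac{V(k,D)}n}\Big\}.$$

b) If $D\ge C\log n$, some query rule with parameters $(n,D)$ satisfies, for every distribution,

$$r(g_n)-L_k\le C\sqrt{\frac{V(k,D)\log^dn}{n}}.$$

*Proof of a):* Let $t$ be the least odd integer with $t\ge\max(8d^3,\log k)$, and put $\rho=1/\sqrt{2t}$.

If (6) holds, take $S$ from Lemma 5 and $\chi=\chi_z$. Otherwise let $S$ consist of $k$ equally spaced points on a line, and let $\chi$ have independent fair values; a $k$-node network fits these exactly. Write $\langle f,g\rangle=|S|^{-1}\sum_{x\in S}f(x)g(x)$. In both cases the values of $\chi$ are $2D$-wise independent, and

$$|S|\ge c\,t^{-d(d+1)}V(k,D),\qquad E\max_g\langle g,\chi\rangle\ge\rho,$$

where $g$ ranges over $k$-node networks. The bound on $|S|$ follows from (7) in the first case and from $k/D<20dt^{d+1}$ in the second.

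Let $X$ be uniform on $S$, and let $E(Y\mid X)=\beta\chi(X)$, where

$$\beta=\frac\rho8\min\big\{1,\sqrt{|S|/n}\big\}.$$

Then $L(g)=(1-\beta\langle g,\chi\rangle)/2$. It suffices to prove

$$E\langle g_n,\chi\rangle\le\rho/4,\tag{9}$$

since the estimation error, averaged over $\chi$, is then at least $3\beta\rho/8$.

For a rule of degree $D$, the quantity $E(\langle g_n,\chi\rangle\mid\chi)$ is a polynomial of degree at most $D+1\le2D$ in the values of $\chi$. We may therefore take these values to be fully independent. Fix $x\in S$ and all values other than $\chi(x)$. The two possible laws of one example have Hellinger affinity

$$1-\frac{1-\sqrt{1-\beta^2}}{|S|}\ge1-\frac{\beta^2}{|S|}.$$

The total variation distance between the two laws of the training sequence is thus at most $\beta\sqrt{2n/|S|}\le\rho/4$. This distance bounds $E\,g_n(x)\chi(x)$, which proves (9).

For a query rule, fix its internal randomness. Write a query as $\phi(x,y)=\phi_0(x)+y\psi(x)$. Then

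$$E\phi-E\phi_0(X)=\beta\langle\psi,\chi\rangle,\qquad \operatorname{Var}\phi\ge(1-\beta^2)\langle\psi,\psi\rangle\ge\tfrac34\langle\psi,\psi\rangle.$$

Answer $E\phi_0(X)$ whenever this is admissible, and the true mean otherwise. By $2D$-wise independence and Khintchine's inequality,

$$E\langle\psi,\chi\rangle^{2D}\le\big(2D\langle\psi,\psi\rangle/|S|\big)^D.$$

By Markov's inequality, the answer $E\phi_0(X)$ to a fixed query is inadmissible with probability at most $(8\beta^2n/(3|S|))^D\le(\rho/24)^D$.

Consider the run in which every answer is $E\phi_0(X)$. Its queries and its output $g^0$ do not depend on $\chi$, so $E\langle g^0,\chi\rangle=0$. The actual run differs from it with probability at most $2^D(\rho/24)^D\le\rho/12$. Hence $E\langle g_n,\chi\rangle\le\rho/6$, and (9) holds again.

*Proof of b):* Put $T=\lfloor D/(C_2\log n)\rfloor\ge1$, where $C_2$ is a large constant, and let $m_0$ be as in Lemma 2. Then $m_0D\le CV(k,D)\log^dn$. We may assume that $m_0D\le n$, since otherwise the claim is trivial.

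Let $\mathcal F$ consist of the functions $I_{\{x\in\Delta,\ g(x)\ne y\}}$, where $\Delta$ is a simplex and $g\in\mathcal G_T$. Give it the $L_1$ metric of the product of $\mu$ and a fair sign. We bound its packing number by Dudley's argument [8]. If $M\ge2$ members are pairwise more than $1/n$ apart, then $\lceil2n\log M\rceil$ random points distinguish them all with positive probability. Lemma 1 gives $M\le(3n\log M)^{CT}$. Since $T\le n$, it follows that $M\le n^{C'T}$ for a constant $C'$.

For large $C_2$, therefore, $\mathcal F$ has a $1/n$-net with at most $2^D$ members. The rule queries all of them. A function in $\mathcal F$ and its representative in the net have expectations that differ by at most $2/n$.

Call a classifier a *candidate* if it agrees with a member of $\mathcal G_T$ on each of at most $m_0$ simplices that partition $\mathbb R^d$ up to $\mu$-null sets. Estimate its error probability by adding the answers for the representatives of its pieces. By the Cauchy–Schwarz inequality, the error of this estimate is at most

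$$\sum_\Delta\Big(\frac2n+\sqrt{\frac{D(\mu(\Delta)+2/n)}n}+\frac Dn\Big)\le\sqrt{\frac{m_0D}n}+\frac{5m_0D}n\le6\sqrt{\frac{m_0D}n}.$$

The rule returns a candidate with the smallest estimate. By Lemma 2, the infimum of $L$ over the candidates is at most $L_k$. The estimation error is thus at most $12\sqrt{m_0D/n}$. □

## VI. Sum-of-Squares Relaxations

By (4), the training algorithm also certifies a lower bound on the empirical error of every $k$-node network. Suppose that the observations are arbitrary, the labels are independent fair signs, and $m_0\le n$. Hoeffding's inequality and the count of the patterns of $\mathcal C_{m_0}$ give, with probability at least $1-1/n$,

$$e_{m_0}\ge\frac12-C\sqrt{\frac{V(k,T)\log n}{n}}.\tag{10}$$

So when $n$ is much larger than $V(k,T)\log n$, the algorithm proves in time $n^{CT}$ that no network fits the data appreciably better than guessing. We show that semidefinite relaxations of comparable size need about as many points.

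Restrict training to the networks $h_z$, so that the hidden nodes are fixed and the unknowns are the signs $z_i(v)$. Then $\hat L(h_z)$ is a multilinear polynomial of degree at most $t$. A *pseudo-expectation of degree $2w$* is a linear functional $\tilde E$ on polynomials of degree at most $2w$, taken modulo $z_i(v)^2=1$, with $\tilde E1=1$ and $\tilde Ep^2\ge0$ whenever $\deg p\le w$. The lower bound certified by the sum-of-squares relaxation of degree $2w$ is the minimum of $\tilde E\hat L(h_z)$ over all such $\tilde E$.

*Theorem 5:* Assume (6), and let $n\le N$. There are $n$ distinct points of $\Omega$ such that, for every choice of their labels, the relaxation of degree $2tD$ has value at most $1/2-1/\sqrt{8t}$.

*Proof:* Take $X_1,\dots,X_n$ from the set $S$ of Lemma 5. We use the construction of Grigoriev [12] and Schoenebeck [21].

Start from the equations $1=1$ and $\chi_z(X_j)=Y_j$. Call an equation *derivable* if it is obtained by multiplying equations two at a time, with no resulting monomial of degree above $2tD$.

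By induction, every derivable equation is the product of a set $A$ of at most $4D$ of the equations $\chi_z(X_j)=Y_j$. Indeed, multiplying two such equations gives a set with $|A|\le8D$, and Lemma 5b then forces $t|A|/2\le2tD$. The same lemma shows that the monomial 1 arises only from $A=\emptyset$. Hence $1=-1$ is not derivable, and no monomial receives both signs.

Let $\tilde E$ assign to each monomial its derived sign, or zero if it has none. Among monomials of degree at most $tD$, having a product with a derived sign is an equivalence relation. If $p_0$ represents a class, then $\tilde E(pp')=\tilde E(pp_0)\tilde E(p'p_0)$ for $p,p'$ in that class. The moment matrix is therefore block diagonal with positive semidefinite blocks of rank one. So $\tilde E$ is a pseudo-expectation, and $\tilde E\chi_z(X_j)=Y_j$.

Now average $\tilde E$ over the substitutions $z_i(\cdot)\mapsto s_iz_i(\cdot)$, where $s_i=\pm1$ and $s_1\cdots s_t=1$. This preserves each $\chi_z(X_j)$ and sends every product of a nonempty proper subset of its factors to zero. The multilinear expansion of $h_z(X_j)$ has no constant term, and its top coefficient is $\rho_t$ by Lemma 3. Hence $\tilde Eh_z(X_j)=\rho_tY_j$, and $\tilde E\hat L(h_z)=(1-\rho_t)/2$. □

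For $t$ of order $\log k$, (7) shows that Theorem 5 and (10) meet up to logarithmic factors.

## VII. Conclusion

In fixed dimension, training time $n^{O(T)}$ suffices to compete with the best $k$-node network at the statistical cost of $k^d/T^{d-1}$ parameters, for every distribution. Up to logarithmic factors, this gives the optimal rate for rules making $2^T$ statistical queries when $C\log n\le T\le k$. Rules of degree $T$ and the sum-of-squares relaxations of Section VI meet the same obstruction.

We have not proved that the trade-off is optimal for all algorithms. Theorem 2 concerns polynomial statistics and does not cover arbitrary nonlinear functions of them. Its noiseless case $\beta=1$ can be attacked by Gaussian elimination. Moreover, Błasiok *et al.* [2] show that some highly structured noisy parity systems are easy despite lower bounds of the kinds given here. We know of no such method for the randomly sampled systems of Theorem 2 with fixed $\beta<1$ and large $t$, and we expect the following.

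*Conjecture:* Fix $d\ge2$, $0<\gamma<d-1$, and $\delta>0$. No rule running in time $\exp(k^{1-\gamma/(d-1)-\delta})$ on $n=\lceil k^{1+\gamma}\rceil$ examples satisfies $r(g_n)\le L_k+o(1)$ uniformly over all distributions.

## References

[1] S. Ben-David, N. H. Bshouty, and E. Kushilevitz, "A composition theorem for learning algorithms with applications to geometric concept classes," in *Proc. 29th ACM Symp. Theory of Computing*, 1997.

[2] J. Błasiok, P. Lou, A. Rosen, and M. Sudan, "Expanders meet Reed–Muller: Easy instances of noisy k-XOR," arXiv:2604.04188, 2026.

[3] N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri, and H. Tamaki, "Noise-tolerant distribution-free learning of general geometric concepts," *J. ACM*, vol. 45, 1998.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[5] B. Chazelle, "Cutting hyperplanes for divide-and-conquer," *Discrete Comput. Geom.*, vol. 9, 1993.

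[6] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *Advances in Neural Information Processing Systems 26*, 2013.

[7] D. L. Donoho, "CART and best-ortho-basis: A connection," *Ann. Statist.*, vol. 25, 1997.

[8] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, 1978.

[9] A. Faragó and G. Lugosi, "Strong universal consistency of neural network classifiers," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[10] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, 2017.

[11] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.*, vol. 47, 2018.

[12] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

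[13] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[14] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, "Sum of squares lower bounds for refuting any CSP," in *Proc. 49th ACM Symp. Theory of Computing*, 2017.

[15] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[16] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "Efficient agnostic learning of neural networks with bounded fan-in," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[17] J. Matoušek, "Efficient partition trees," *Discrete Comput. Geom.*, vol. 8, 1992.

[18] J. Matoušek, "Range searching with efficient hierarchical cuttings," *Discrete Comput. Geom.*, vol. 10, 1993.

[19] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

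[20] P. Raghavendra, S. Rao, and T. Schramm, "Strongly refuting random CSPs below the spectral threshold," in *Proc. 49th ACM Symp. Theory of Computing*, 2017.

[21] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *Proc. 49th IEEE Symp. Foundations of Computer Science*, 2008.

[22] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.
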